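\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{problem}{Problem}
\newtheorem{algorithmo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\px}{\mathrm{x}}
\newcommand{\py}{\mathrm{y}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}

\title{Global $\gamma$-exponential stabilization of the discretized dynamic unicycle by flexible-step MPC:\\ a proof by a three-step maneuver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Euler discretization of a force- and torque-actuated unicycle without hard state or input constraints. Kolsi, Ebenbauer, Gharesifard, and Suttner showed that, under either of two explicit parameter rules, flexible-step model predictive control (MPC) is always feasible for this model and stabilizes it globally and exponentially. The overshoot from an initial state of norm $r$ is at most of order $\max\{r^{1/2},r\}$, and feasible optimal control problems are assumed to have minimizers. We give a shorter, self-contained proof for the same horizons, step sizes, and weights. The original feasibility argument follows a maneuver through seven phases, once for each rule. Ours reaches the origin in three time steps, and one estimate of the two intermediate states serves both rules. With an adjusted constant in the weights, it also lowers the required horizon from eight to three, which is minimal for the two Lyapunov functions concerned. We include the underlying stability theorem for general systems, with a necessary correction at time zero that does not affect the unicycle.
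\end{abstract}

\noindent\emph{Keywords:} Model predictive control, Nonholonomic systems, Deadbeat control, Exponential stabilization.

\section{Introduction}\label{sec:1}
Parking a wheeled robot at a given position and heading is a basic task in nonholonomic control, and the unicycle is its simplest model. The vehicle cannot slide sideways, so a lateral error must be removed by combining driving with turning. In the dynamic model the inputs are a force and a torque. The velocities used in such a maneuver are then state variables and count towards the overshoot.

Brockett's obstruction \cite{Brockett} excludes smooth static stabilizers for the continuous-time unicycle. Exponential convergence of nonholonomic systems can nevertheless be obtained from nonsmooth time-varying feedback, provided that the bound may depend nonlinearly on the initial error \cite{Sordalen,MCloskey}. Multirate digital control offers another route, in which a few piecewise constant inputs steer the system exactly to its target \cite{Monaco}.

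Model predictive control (MPC) adds the optimization of a cost to this task. For the kinematic unicycle, Worthmann et al.\ \cite{Worthmann} prove asymptotic stability without terminal conditions by evaluating a cost with mixed exponents along explicit maneuvers. Homogeneous approximation extends this approach to larger classes of systems \cite{Coron}, and recent work gives local results in continuous time for nonholonomic systems with dynamic extensions \cite{Krendelsberger}. Alternatively, stability can be enforced by a constraint. One may require a Lyapunov function to have decreased after a fixed number of steps \cite{Noroozi}, or on average over the horizon, as in flexible-step MPC \cite{Furnsinn}.

Kolsi, Ebenbauer, Gharesifard, and Suttner \cite{Kolsi} let the weights of this average depend on the state. Their title result \cite[Corollary~1]{Kolsi} is global exponential stability of the discretized dynamic unicycle, with the best possible order of overshoot, under two explicit parameter rules. Its proof has two parts. A short general argument \cite[Theorem~1]{Kolsi} derives stability from the descent constraint. The bulk of the work \cite[Propositions~2 and~3]{Kolsi} shows that the unicycle can satisfy this constraint. It uses a maneuver of seven phases stretched over the horizon, fourteen phase-by-phase estimates, and case distinctions according to the size of the state. We know of no other proof.

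\emph{Main contributions.} We prove the same result under the same assumptions (no hard constraints, and existence of minimizers for feasible problems) with a simpler feasibility argument. It rests on three observations.
\begin{enumerate}
\item The Euler model can drive and turn within one step. After the first step, whose displacement is fixed by the initial state, two straight segments therefore lead to the origin.
\item The descent constraint bounds a sum. A fast maneuver has large velocities but contributes only two terms, so it need not be slowed down when the horizon grows.
\item A single measure of the size of a state controls both Lyapunov functions, near the origin and far from it. The maneuver is thus estimated only once.
\end{enumerate}
From \cite{Kolsi} we keep the plan of certifying feasibility by steering exactly to the origin. We also keep the general stability argument, for which we claim no novelty. We write it out in full and point out that \cite[Theorem~1]{Kolsi} needs a proviso at time zero.

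Section~\ref{sec:2} fixes the notation and Section~\ref{sec:3} describes the model. Section~\ref{sec:4} treats general systems, and Section~\ref{sec:5} contains the main result, Corollary~\ref{cor}. The proofs are in the appendices, with the new argument in Appendix~\ref{sec:C}.

\section{Notation}\label{sec:2}
We write $\mathbb{N}=\{0,1,\ldots\}$ and $[1\!:\!N]=\{1,\ldots,N\}$. The class $\mathcal{K}_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. One of its members is
\[
\gamma_*(r):=\max\{r^{1/2},r\}.
\]
On $\R^5$, the symbol $\|\cdot\|$ is the Euclidean norm. Italic $x$ is a state, upright $\px,\py$ are coordinates in the plane, and $\im$ is the imaginary unit.

\section{Problem statement and challenges}\label{sec:3}
Fix a mass $m$, an inertia $J$, damping constants $k,\kappa$, and a step size $h$, all positive. The discretized dynamic unicycle has state $x=[\px,\py,\theta,v,\omega]^\top\in\R^5$, input $u=[F,\mathcal{T}]^\top\in\R^2$, and dynamics
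\begin{equation}\label{eq:uni}
\begin{aligned}
\px(t+1)&=\px(t)+h\,v(t)\cos\theta(t), &\qquad v(t+1)&=v(t)+\tfrac{h}{m}\,(F(t)-k\,v(t)),\\
\py(t+1)&=\py(t)+h\,v(t)\sin\theta(t), & \omega(t+1)&=\omega(t)+\tfrac{h}{J}\,(\mathcal{T}(t)-\kappa\,\omega(t)),\\
\theta(t+1)&=\theta(t)+h\,\omega(t).
\end{aligned}
\end{equation}
The goal is stability in the following sense, which \cite{Kolsi} adapts from \cite{Sordalen}.

\begin{definition}\label{def:GES}
Given $\gamma\in\mathcal{K}_\infty$, a closed-loop system is \emph{globally $\gamma$-exponentially stable} if there are $\lambda,\mu>0$ such that all its trajectories obey
\begin{equation}\label{eq:GES}
\|x(t)\|\le\lambda\,\e^{-\mu t}\,\gamma(\|x(0)\|)
\end{equation}
at all times $t\in\mathbb{N}$.
\end{definition}

For \eqref{eq:uni}, no controller can do better than a constant multiple of $\gamma_*$. The next statement is a quantitative form of \cite[Proposition~1]{Kolsi}, which excludes $\gamma(r)=r^q$ for $1/2<q\le1$. It explains the choice of $\gamma_*$ and is not needed for the stability proof.

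\begin{proposition}\label{prop:lower}
Let $\gamma\in\mathcal{K}_\infty$ and $\lambda,\mu,\varepsilon>0$. If some trajectory of \eqref{eq:uni} starting at $[0,\varepsilon,0,0,0]^\top$ obeys \eqref{eq:GES} for all $t\in\mathbb{N}$, then $\gamma(\varepsilon)\ge C\gamma_*(\varepsilon)$, where $C>0$ depends only on $\lambda$, $\mu$, and $h$.
\end{proposition}
The proof is in Appendix~\ref{sec:A}.

\section{Stabilization of nonlinear systems by flexible-step MPC}\label{sec:4}
This section recalls the setting of \cite{Kolsi}. Let $\mathbb{X}\ne\{0\}$ and $\mathbb{U}$ be finite-dimensional vector spaces, with a norm $\|\cdot\|$ on $\mathbb{X}$. For a map $f\colon\mathbb{X}\times\mathbb{U}\to\mathbb{X}$, consider
\begin{equation}\label{eq:sys}
x(t+1)=f(x(t),u(t)).
\end{equation}

\begin{definition}\label{def:CLF}
Fix an integer $N\ge1$, a number $\alpha\in(0,1)$, and weights $\sigma_1,\ldots,\sigma_N\colon\mathbb{X}\to(0,\infty)$ whose sum is at least $1$ everywhere. A function $V\colon\mathbb{X}\to\R$ is an \emph{exponential generalized discrete-time control Lyapunov function (EGDCLF) of order $N$} for \eqref{eq:sys} if, for some $\chi_1,\chi_2,\varphi\in\mathcal{K}_\infty$ and $\tilde\lambda,\tilde\mu>0$, the following hold.
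\begin{enumerate}
\item[(P1)] $\chi_1(\|x\|)\le V(x)\le\chi_2(\|x\|)$ for all $x$.
\item[(P2)] Every $x_0\in\mathbb{X}$ is the starting point of a trajectory $x_0,\ldots,x_N$ of \eqref{eq:sys} with
\begin{equation}\label{eq:adc}
\sum_{i=1}^N\sigma_i(x_0)\,V(x_i)\le(1-\alpha)\,V(x_0).
\end{equation}
\item[(P3)] $(1-\alpha)V(x)\le\sigma_i(x)\,\varphi(V(x))$ for all $x$ and all $i\in[1\!:\!N]$.
\item[(P4)] The function $\psi:=\chi_1^{-1}\circ\varphi$ satisfies $\psi(r\e^{-\tau})\le\tilde\lambda\,\e^{-\tilde\mu\tau}\psi(r)$ for $r\ge0$ and $\tau\ge-\alpha$.
\end{enumerate}
\end{definition}

The controller imposes the \emph{average descent condition} \eqref{eq:adc} as a constraint. The running cost $f_0\colon\mathbb{X}\times\mathbb{U}\to\R$ and the terminal cost $\Phi\colon\mathbb{X}\to\R$ are chosen by the user.

\begin{problem}\label{ocp}
Given $x_0\in\mathbb{X}$, minimize $\sum_{i=0}^{N-1}f_0(x_i,u_i)+\Phi(x_N)$ over $u_0,\ldots,u_{N-1}\in\mathbb{U}$, subject to $x_{i+1}=f(x_i,u_i)$ and \eqref{eq:adc}.
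\end{problem}

As in \cite{Kolsi}, we assume throughout that the minimum is attained whenever Problem~\ref{ocp} is feasible. Nothing else is required of the costs.

\begin{algorithmo}[flexible-step MPC]\label{algo}
Starting at time $0$, repeat the following iteration.
\begin{enumerate}
\item Solve Problem~\ref{ocp} with the current state as $x_0$.
\item Pick any $\ell\in[1\!:\!N]$ with $V(x_\ell)\le(1-\alpha)V(x_0)$.
\item Apply $u_0,\ldots,u_{\ell-1}$ during the next $\ell$ time steps.
\end{enumerate}
\end{algorithmo}

Statements about the closed loop refer to all possible choices of the minimizers and of $\ell$.

\begin{theorem}[{cf.\ \cite[Theorem~1]{Kolsi}}]\label{thm}
Let $V$ be an EGDCLF of order $N$ for \eqref{eq:sys}, and put $\gamma:=\chi_1^{-1}\circ\varphi\circ\chi_2$. Then Problem~\ref{ocp} is feasible for every $x_0$, Algorithm~\ref{algo} is well defined, and every closed-loop trajectory obeys \eqref{eq:GES} for all $t\ge1$ with $\lambda=\tilde\lambda\e^{\tilde\mu\alpha}$ and $\mu=\tilde\mu\alpha/N$. The closed loop is globally $\gamma$-exponentially stable if and only if
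\begin{equation}\label{eq:zero}
\inf_{r>0}\gamma(r)/r>0.
\end{equation}
In all cases it is globally $\max\{\gamma,\mathrm{id}\}$-exponentially stable.
\end{theorem}
The proof is in Appendix~\ref{sec:B}.

\begin{remark}\label{rmk:zero}
The proviso \eqref{eq:zero} only expresses \eqref{eq:GES} at $t=0$. It is absent from \cite[Theorem~1]{Kolsi}, whose proof treats the times $t\ge1$, and it does not follow from (P1)--(P4). Indeed, take $\mathbb{X}=\mathbb{U}=\R$, $f(x,u)=u$, $N=1$, $V(x)=|x|$, $\sigma_1(0)=1$, and $\sigma_1(x)=1+1/|x|$ for $x\ne0$. Then (P1)--(P4) hold with $\chi_1=\chi_2=\mathrm{id}$ and $\varphi(r)=r^2$, but $\gamma(r)=r^2$ violates \eqref{eq:zero}. Theorem~\ref{thm} thus gives the conclusion of \cite[Theorem~1]{Kolsi} in every case in which that conclusion is true.
\end{remark}

\section{Stabilization of the unicycle by flexible-step MPC}\label{sec:5}
We now state the two parameter rules of \cite{Kolsi}. Both take $N\ge8$, $\alpha\in(0,1)$, and
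\[
\sigma_N:=1-(\sigma_1+\cdots+\sigma_{N-1}).
\]
The constants $c$ below are those of \cite{Kolsi}, rewritten with the abbreviation $T:=\max\{1,(N-8)/7\}$.

\begin{condition}\label{cond:1}
Let $\phi\colon[0,\infty)\to[2,4]$ be non-decreasing, equal to $2$ on $[0,1]$, and equal to $4$ on $[2,\infty)$. Put
\[
V(x)=\big(\px^4+|\py|^{\phi(|\py|)}+\theta^4+v^4+\omega^4\big)^{1/4},\qquad
c=\max\Big\{96+\frac{512}{h^4T^4},\ 24h^4+\frac{128}{T^4}\Big\}^{1/4}.
\]
For $i<N$, the weights are constants with $0<\sigma_i\le\frac{1-\alpha}{(N-1)c}$.
\end{condition}

\begin{condition}\label{cond:2}
Put
\[
V(x)=\|x\|,\qquad c=(1+h^2)^{1/2}\Big(9+\frac{16}{h^2T^2}\Big)^{1/2}.
\]
For $i<N$, the weights are $\sigma_i(x)=\frac{1-\alpha}{(N-1)c}\,\|x\|^{1/2}$ if $0<\|x\|<1$, and $\sigma_i(x)=\frac{1-\alpha}{(N-1)c}$ otherwise.
\end{condition}

\begin{proposition}[{\cite[Propositions~2 and~3]{Kolsi}}]\label{prop:CLF}
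Under either condition, $V$ is an EGDCLF of order $N$ for \eqref{eq:uni}. Up to positive constant factors, one can take $(\chi_1,\chi_2,\varphi)$ to be $(\mathrm{id},\gamma_*,\mathrm{id})$ under Condition~\ref{cond:1} and $(\mathrm{id},\mathrm{id},\gamma_*)$ under Condition~\ref{cond:2}.
\end{proposition}
The new proof is in Appendix~\ref{sec:C}. The main result follows at once.

\begin{corollary}[{\cite[Corollary~1]{Kolsi}}]\label{cor}
Let $m,J,k,\kappa,h>0$, and choose the parameters by Condition~\ref{cond:1} or Condition~\ref{cond:2}. Then Problem~\ref{ocp} for the unicycle \eqref{eq:uni} is feasible at every $x_0\in\R^5$. For all costs $f_0,\Phi$ for which its minimum is always attained, Algorithm~\ref{algo} renders \eqref{eq:uni} globally $\gamma_*$-exponentially stable.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:CLF}, Theorem~\ref{thm} applies with $\gamma$ a positive multiple of $\gamma_*$. Since $\gamma_*(r)\ge r$, the proviso \eqref{eq:zero} holds.
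\end{proof}

\begin{remark}[shortest horizon]\label{rmk:horizon}
Let $H:=\max\{h,1/h\}$, and let $p:=4$ under Condition~\ref{cond:1} and $p:=2$ under Condition~\ref{cond:2}. Appendix~\ref{sec:C} uses the assumption $N\ge8$ and the formulas for $c$ only through the inequalities
\begin{equation}\label{eq:budget}
N\ge3,\qquad c\ge2,\qquad (N-1)\,c\ge7\cdot5^{1/p}\,(1+H).
\end{equation}
Proposition~\ref{prop:CLF} and Corollary~\ref{cor} therefore remain true for all $N$ and $c$ that satisfy \eqref{eq:budget}. No choice of weights works for $N\le2$ with these two functions $V$. To see this, note that every trajectory from $x_0=[0,1,0,0,0]^\top$ has $v(0)=\theta(1)=0$, and hence $\py(1)=\py(2)=1$. So $V(x(t))\ge V(x_0)=1$ for $t=1,2$, and \eqref{eq:adc} fails whenever the weights sum to at least $1$.
\end{remark}

\section{Conclusions and outlook}
For the discretized dynamic unicycle, one three-step maneuver certifies feasibility of flexible-step MPC under both parameter rules of \cite{Kolsi}. The maneuver is only a witness, and the controller need not follow it. It relies on the Euler discretization and on the absence of hard constraints. Under bounds on the velocities or inputs, a slower maneuver such as the one in \cite{Kolsi} may be the better starting point. Stability of the sampled continuous-time vehicle is a separate question that is not addressed here.

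\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{sec:A}
At $t=0$, inequality \eqref{eq:GES} reads $\varepsilon\le\lambda\gamma(\varepsilon)$. Since $\py(t)\to0$ and $|v\sin\theta|\le\|x\|^2$, we also have
\[
\varepsilon=\Big|\sum_{t=0}^\infty h\,v(t)\sin\theta(t)\Big|\le h\sum_{t=0}^\infty\|x(t)\|^2\le\frac{h\,\lambda^2\,\gamma(\varepsilon)^2}{1-\e^{-2\mu}}.
\]
Hence $C=\lambda^{-1}\min\{1,(1-\e^{-2\mu})/h\}^{1/2}$ has the required property.\qed

\section{Proof of Theorem~\ref{thm}}\label{sec:B}
This is the argument of \cite[Appendix~B]{Kolsi}; compare \cite[Proposition~13]{Noroozi} for a fixed number of steps. Feasibility is (P2). The weights sum to at least $1$, so by \eqref{eq:adc} an index $\ell\in[1\!:\!N]$ that minimizes $V(x_\ell)$ is admissible in Algorithm~\ref{algo}.

Let $t\ge1$. Then $x(t)$ is the $i$th predicted state, for some $i\in[1\!:\!N]$, of an iteration that starts at a state $\xi$ after $j\ge0$ completed iterations. Each iteration lasts at most $N$ steps and multiplies $V$ by at most $1-\alpha\le\e^{-\alpha}$. Thus $j\ge t/N-1$ and $V(\xi)\le\e^{-\alpha j}\chi_2(\|x(0)\|)$. Keeping only the $i$th term of \eqref{eq:adc} and using (P3), we get
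\[
\sigma_i(\xi)\,V(x(t))\le(1-\alpha)V(\xi)\le\sigma_i(\xi)\,\varphi(V(\xi)).
\]
After division by $\sigma_i(\xi)$, properties (P1) and (P4) give
\[
\|x(t)\|\le\psi(V(\xi))\le\tilde\lambda\,\e^{-\tilde\mu\alpha j}\,\gamma(\|x(0)\|)\le\lambda\,\e^{-\mu t}\,\gamma(\|x(0)\|).
\]
At $t=0$, inequality \eqref{eq:GES} asks that $r\le\lambda\gamma(r)$ for all $r>0$. This can be achieved by enlarging $\lambda$ exactly when \eqref{eq:zero} holds. With $\max\{\gamma,\mathrm{id}\}$ in place of $\gamma$, it holds for every $\lambda\ge1$.\qed

\section{Proof of Proposition~\ref{prop:CLF}}\label{sec:C}
Recall that $H=\max\{h,1/h\}$, and that $p=4$ under Condition~\ref{cond:1} and $p=2$ under Condition~\ref{cond:2}. We measure a state by
\[
|x|_*:=\max\big\{|\px|,\ |\py|,\ |\py|^{1/2},\ |\theta|,\ |v|,\ |\omega|\big\}.
\]
Thus $|x|_*\le B$ means that all five components are at most $B$ in modulus and that $|\py|\le B^2$. Near the origin this is a homogeneous pseudo-norm of the kind used in \cite{MCloskey,Jean}, and far away it is the maximum norm. Clearly,
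\begin{equation}\label{eq:norms}
\|x\|/\sqrt5\le|x|_*\le\gamma_*(\|x\|).
\end{equation}

\subsection{Reaching the origin in three steps}
From its pose at time $1$, the vehicle drives along its heading and, in the same step, aligns its axis with the origin. In the next step it drives to the origin and turns to heading zero.

\begin{lemma}\label{lem}
Every $x_0\in\R^5$ is the starting point of a trajectory of \eqref{eq:uni} with $x(t)=0$ for $t\ge3$ and
\[
|x(t)|_*\le(1+\sqrt2)\,(1+H)\,|x_0|_*\qquad\text{for }t=1,2.
\]
\end{lemma}
\begin{proof}
For $x_0=0$ use the zero input. Otherwise put $R:=(1+h)|x_0|_*>0$ and $L:=\sqrt2\,R$. The two velocity equations in \eqref{eq:uni} can be solved for the inputs, so we may prescribe $v(t)$ and $\omega(t)$ freely for $t\ge1$. With $z:=\px+\im\py$, the other equations read
\[
z(t+1)=z(t)+h\,v(t)\,\e^{\im\theta(t)},\qquad\theta(t+1)=\theta(t)+h\,\omega(t).
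\]
The pose $(\px_1,\py_1,\theta_1)$ at time $1$ is determined by $x_0$. Because $|\sin\theta|\le\min\{1,|\theta|\}$, it satisfies
\[
|\px_1|,\ |\py_1|,\ |\theta_1|\le R,\qquad|\py_1|\le(1+h)\,|x_0|_*^2\le R^2.
\]
Write $z(1)=(a+\im b)\,\e^{\im\theta_1}$ with real $a,b$. Then
\[
|a|,\ |b|\le|z(1)|\le L,\qquad|b|=|\py_1\cos\theta_1-\px_1\sin\theta_1|\le2R^2=L^2.
\]
Choose $s\in\{L,-L\}$ with $sa\ge0$. Put $\delta:=\arctan(b/s)$ and $d:=s/\cos\delta$, so that $s+\im b=d\,\e^{\im\delta}$, and let $\theta_2:=\theta_1+\delta$. Prescribe
\[
h\,v(1)=s-a,\qquad h\,\omega(1)=\delta,\qquad h\,v(2)=-d,\qquad h\,\omega(2)=-\theta_2,
\]
and $v(t)=\omega(t)=0$ for $t\ge3$. Then $\theta(2)=\theta_2$ and $z(2)=(s+\im b)\,\e^{\im\theta_1}=d\,\e^{\im\theta_2}$. Consequently $x(t)=0$ for $t\ge3$.

The four prescribed quantities satisfy
\[
|s-a|\le L,\qquad|\delta|\le|b|/L\le L,\qquad|d|\le\sqrt2\,L=2R,\qquad|\theta_2|\le R+L.
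\]
Each is at most $B:=(1+\sqrt2)R$. The pose components at times $1$ and $2$ are then also at most $B$ in modulus. Moreover, $|\py(1)|\le B^2$ and $|\py(2)|=|d\sin\theta_2|\le B^2$. Hence $|x(t)|_*\le\max\{1,1/h\}\,B$ for $t=1,2$. This is the claim, because $\max\{1,1/h\}\,(1+h)=1+H$.
\end{proof}

\subsection{The constants}
We check \eqref{eq:budget}. The bounds $N\ge3$ and $c\ge2$ are immediate. Since $N-1\ge7T$, it remains to show that $(Tc)^p\ge5(1+H)^p$. Convexity of the $p$th power, with weights $\frac25$ and $\frac35$, gives $(1+H)^p\le(\frac52)^{p-1}+(\frac53)^{p-1}H^p$. Using $T\ge1$, we obtain under Conditions~\ref{cond:1} and~\ref{cond:2}, respectively,
\begin{align*}
(Tc)^4&\ge96+24H^4\ge\tfrac{625}{8}+\tfrac{625}{27}H^4\ge5(1+H)^4,\\
(Tc)^2&\ge25+9H^2\ge\tfrac{25}{2}+\tfrac{25}{3}H^2\ge5(1+H)^2.
\end{align*}
From here on, nothing about $N$ and $c$ is used except \eqref{eq:budget}. In particular, $c\ge2$ gives $\sigma_N\ge1-1/c\ge1/2\ge\sigma_i>0$ for $i<N$.

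\subsection{The properties (P1)--(P4)}
Under both conditions, we claim that for all $x\in\R^5$ and $i<N$,
\begin{equation}\label{eq:compare}
V(x)\le5^{1/p}\,|x|_*,\qquad\sigma_i(x)\,|x|_*\le\frac{\sqrt2\,(1-\alpha)}{(N-1)\,c}\,V(x).
\end{equation}
We verify this together with (P1), (P3), and (P4), none of which involves the dynamics.

\emph{Condition~\ref{cond:1}.} The assumptions on $\phi$ imply
\[
\max\{\py^2,\py^4/4\}\le|\py|^{\phi(|\py|)}\le\max\{\py^2,\py^4\},
\]
where we use $\py^4/4\le\py^2$ for $|\py|\le2$. Therefore $|x|_*/\sqrt2\le V(x)\le5^{1/4}|x|_*$, which proves \eqref{eq:compare}. By \eqref{eq:norms}, property (P1) holds with $\chi_1(r)=r/\sqrt{10}$ and $\chi_2=5^{1/4}\gamma_*$. Property (P3) holds with $\varphi(r)=r/\min_i\sigma_i$. The function $\psi$ is linear, so (P4) holds with $\tilde\lambda=\tilde\mu=1$.

\emph{Condition~\ref{cond:2}.} Property (P1) holds with $\chi_1=\chi_2=\mathrm{id}$. The definition of the weights gives
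\[
\sigma_i(x)\,\gamma_*(\|x\|)=\frac{1-\alpha}{(N-1)\,c}\,\|x\|\qquad\text{for }i<N.
\]
Together with \eqref{eq:norms}, this identity proves \eqref{eq:compare}. Together with $\sigma_N\ge\sigma_i$, it proves (P3) for $\varphi=(N-1)c\,\gamma_*$. Finally, $\gamma_*(r\e^{-\tau})\le\e^{\alpha/2}\e^{-\tau/2}\gamma_*(r)$ for $\tau\ge-\alpha$, which is (P4).

\emph{Average descent under both conditions.} Given $x_0$, take the trajectory of Lemma~\ref{lem}. Only the times $1$ and $2$ contribute to the sum in \eqref{eq:adc}, and both are smaller than $N$. By \eqref{eq:compare} and \eqref{eq:budget},
\begin{align*}
\sum_{t=1}^N\sigma_t(x_0)\,V(x(t))
&\le5^{1/p}\,(1+\sqrt2)\,(1+H)\,\big(\sigma_1(x_0)+\sigma_2(x_0)\big)\,|x_0|_*\\
&\le\frac{2\sqrt2\,(1+\sqrt2)}{7}\,(1-\alpha)\,V(x_0).
\end{align*}
Since $2\sqrt2\,(1+\sqrt2)=4+\sqrt8<7$, property (P2) follows.\qed

\end{document}
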